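\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Pa}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathrm{E}}

\title{A Short Proof of Consistency for Partitioned Learning\\
of Bayesian Network Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short argument for the two main theorems of Huang and Zhou on
Bayesian network structure learning: the partitioned PC (pPC) algorithm is
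sound and complete, and $p$-value adjacency thresholding (PATH) is consistent
even at a fixed significance level. Both follow from a deterministic lemma
that needs only one true null hypothesis to be accepted for each missing edge.
Applied to $p$-values in $\{0,1\}$, the lemma gives the first theorem.
Combined with Markov's inequality, it gives the second. No correctness or
consistency result for the PC algorithm is used. The argument also supplies a
formula for the lower bound on the significance level, and it does not require
exactly uniform null $p$-values.
\end{abstract}

\textbf{Keywords:} Bayesian networks, structure learning, PC algorithm,
consistency

\section{Introduction}\label{sec:intro}

A Bayesian network describes the conditional independence relations of a
distribution by a directed acyclic graph. Constraint-based methods learn this
graph by testing such relations, score-based methods learn it by optimizing a
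measure of fit, and hybrid methods do some of each. The best known
constraint-based method is the PC algorithm \citep{sg91,cm14}. It is
consistent when its significance level tends to zero at a suitable rate
\citep{kb07}. Choosing the level from data usually takes several executions,
as in the method of \citet{strobl20}.

\citet{hz21} addressed both the cost of an execution and the choice of level.
Their partitioned PC (pPC) algorithm, which builds on \citet{gz20}, reorders
the tests according to a clustering of the variables. Their $p$-value
adjacency thresholding (PATH) algorithm extracts a sequence of graphs from one
execution and lets a score choose among them. They proved that pPC is correct
given an oracle (their Theorem~2) and that PATH is consistent (their
Theorem~3).\footnote{All numbering and comparisons refer to the arXiv version
of March 2021. We keep its numbers for the two theorems.} The two proofs are
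separate. The first follows the neighbor sets through the stages of pPC and
divides into cases according to where the separating sets lie. The second
begins with a consistency lemma for a PC-type algorithm at a vanishing level.
From the proof of that lemma it extracts a gap between all null and all
non-null $p$-values, transfers the gap to the recorded maxima, and locates a
random threshold among their order statistics. We know of no proof of either
theorem by other authors.

Our proof rests on the observation that a single test, given the parents of
the later endpoint, accounts for each missing edge. It has three steps:
\begin{enumerate}[itemsep=0.25em]
\item Thresholding at $a$ returns the true graph if these parent tests have
$p$-values above $a$ and no false hypothesis does (Lemma~\ref{lem:key}).
\item The pPC algorithm never omits a parent test that it needs
(Lemma~\ref{lem:ppc}). The oracle theorem is then the case $a=0$.
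\item If $L_n$ is the largest $p$-value of a false hypothesis, then
$a=\sqrt{\E L_n}$ works with probability tending to one. This gives the
consistency of PATH.
\end{enumerate}

The ingredients have precedents. Separation by parents is the classical basis
of PC \citep{vp90,sgs00}. \citet{tb08}, \citet{lw09} and \citet{ssv19} use the
largest $p$-value of a pair to control false discoveries, and \citet{ramsey16}
orients edges using the conditioning set with the largest $p$-value. Closest
to our first step are \citet{jahn26}, who count errors only among the parent
tests, and \citet{br26}, who require one fixed separating set to be tested for
each missing edge. The idea of placing a vanishing threshold between null and
non-null $p$-values, and leaving the score to find it, belongs to
\citet{hz21}. Our contribution is the common, shorter proof.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:alg} describes
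the algorithms and states the theorems, and Section~\ref{sec:discussion}
compares the arguments. The proofs are in Appendix~\ref{app:proofs}.
Appendix~\ref{app:orient} verifies two textbook facts about separation.
Appendix~\ref{app:g2}, on which neither theorem depends, checks the hypotheses
for the $G^2$ test.

\section{Background}\label{sec:background}

Let $P$ be the distribution of $\bX=(X_1,\dots,X_p)$, and let $\G^*$ be a
directed acyclic graph (DAG) on $\bV=\{1,\dots,p\}$. For the analysis only, we
number the nodes so that every edge points from a smaller to a larger label.
We write $\Pa_j$ for the set of parents of $j$. A pair $i<j$ is a \emph{true
edge} if $i\in\Pa_j$, and a \emph{missing edge} otherwise.

\subsection{Markov Equivalence and Faithfulness}

An interior node of a path is a \emph{collider} if both of its path edges
point into it. A set $\bk\subseteq\bV\setminus\{i,j\}$ \emph{blocks} a path
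between $i$ and $j$ if the path has an interior non-collider in $\bk$, or a
collider that is outside $\bk$ and has no descendant in $\bk$. The set
\emph{separates} (d-separates) $i$ and $j$ if it blocks all such paths. We
call $P$ \emph{faithful} to $\G^*$ if its conditional independence relations
are exactly those given by separation in $\G^*$.

DAGs with the same separations are \emph{equivalent}. An \emph{unshielded
triple} is a path $i,k,j$ with nonadjacent endpoints, and it is a
\emph{v-structure} if $k$ is a collider. The \emph{skeleton} of a DAG forgets
all directions, its \emph{pattern} keeps only those in v-structures, and its
\emph{CPDAG} keeps those shared by all equivalent DAGs. Let $\C^*$ be the
CPDAG of $\G^*$. We quote one result on graphical models, which the original
proofs also use.

\begin{theorem}[\citealp{vp90,meek95}]\label{thm:meek}
Equivalence of DAGs is the same as equality of patterns. Applying Meek's
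orientation rules R1--R4 to the pattern of a DAG, until none applies, produces
its CPDAG.
\end{theorem}

The procedure \texttt{skel-to-cpdag} receives an undirected graph and a set
$\bS(i,j)$ for each nonadjacent pair. It orients an unshielded triple $i,k,j$
as $i\to k\gets j$ when $k\notin\bS(i,j)$, and then applies Meek's rules. The
following standard facts are proved in Appendix~\ref{app:orient}.

\begin{lemma}\label{lem:classical}
(a) No set separates a true edge, and $\Pa_j$ separates each missing edge
$i<j$. (b) Given the skeleton of $\G^*$ and any separating set for each
missing edge, \texttt{skel-to-cpdag} returns $\C^*$.
\end{lemma}

\subsection{The PC Algorithm}\label{sec:pc}

Let $q_{ij\mid\bk}=q_{ji\mid\bk}\in[0,1]$ be the $p$-value for the hypothesis
that $X_i$ and $X_j$ are independent given $\bX_\bk$. A \emph{search at level
$\alpha$} evaluates some of these $p$-values, in an order that may be
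adaptive. A pair is \emph{live} until one of its tests gives a $p$-value above
$\alpha$. At that point it is discarded and the conditioning set is stored. A
pair \emph{survives} if it is live at the end. An \emph{oracle} is the special
case in which $\alpha=0$ and $q_{ij\mid\bk}$ equals $1$ under independence and
$0$ otherwise.

A \emph{PC pass} on an undirected graph proceeds in rounds $l=1,2,\dots$. Each
round freezes the current neighbor sets. It then tests each edge $\{i,j\}$
given every set of $l$ other neighbors of $i$, and every set of $l$ other
neighbors of $j$, stopping early only if the edge is discarded. Rounds
continue while some node has more than $l$ neighbors and $l$ does not exceed a
cap $m$. The PC algorithm, in the stable form of \citet{cm14}, tests all pairs
given $\emptyset$, makes a pass on the live pairs, and orients the result.
Throughout, $m$ may be infinite or any integer with $m\ge\max_j|\Pa_j|$.

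\citet{hz21} consider searches that are \emph{exhaustive}: a pair is kept only
after it has been tested given all subsets of the other neighbors of each
endpoint. We need only the following consequence.
\begin{enumerate}[label=(E)]
\item If all true edges survive, then each missing edge $i<j$ that survives
has been tested given $\Pa_j$.
\end{enumerate}
An exhaustive search satisfies (E) whether neighbors are read in the true
graph or in the estimated one. Indeed, when all true edges survive, $\Pa_j$
consists of neighbors of $j$ in both graphs.

\section{The pPC and PATH Algorithms}\label{sec:alg}

\subsection{The Partitioned PC Algorithm}

In the language of live pairs, Algorithm~2 of \citet{hz21} reads as follows.
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=4.5em,itemsep=0.25em]
\item Partition $\bV$ into clusters, and test every pair given $\emptyset$.
\item Make a PC pass on the live pairs that lie within clusters.
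\item Test each live pair between clusters given the union of its two neighbor
sets from Step~2. Add those still live to the graph, and test each of them
given the set of all other neighbors of either endpoint.
\item Make a PC pass on all live pairs. Skip the test of $\{i,j\}$ given $\bk$
if $\{i,j\}\cup\bk$ lies in one cluster, or if Step~3 performed it.
\item Apply \texttt{skel-to-cpdag} to the surviving pairs and the stored sets.
\end{enumerate}
The skipping rule is their criterion (3.5). When $m$ is finite, Step~3
replaces an oversized set by its subsets of size $m$. Neither the choice of
clusters nor the choice of sets in Step~3 enters our proof.

\begin{theorem}\label{thm:ppc}
If $P$ is faithful to $\G^*$, then pPC with an oracle returns $\C^*$, whatever
the partition.
\end{theorem}

\subsection{\texorpdfstring{$p$}{p}-value Adjacency Thresholding}

After a search at level $\alpha$, let $\Phi_{ij}$ be the largest $p$-value
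evaluated for the pair $\{i,j\}$, or $0$ if there is none. Let $\bS(i,j)$ be a
conditioning set attaining it. A pair thus survives exactly when
$\Phi_{ij}\le\alpha$. For $0\le a\le\alpha$, let $\G(a)$ be the output of
\texttt{skel-to-cpdag} on the graph with edge set
\[
\bigl\{\{i,j\}:\Phi_{ij}\le a\bigr\},
\]
with the sets $\bS(i,j)$ supplied for the remaining pairs.

PATH computes $\G(a)$ at $\tau$ thresholds that decrease from
$\alpha^{(1)}=\alpha$ to $\alpha^{(\tau)}$, spaced so that the number of edges
falls evenly.\footnote{Algorithm~3 of \citet{hz21} writes the first threshold
as $\max\Phi_{ij}$. We read this as a maximum over surviving pairs, in
agreement with their Section~3.2 and their proof.} The theorem concerns the
setting
\begin{equation}\label{eq:tau}
\tau=1+\#\{i<j:\Phi_{ij}\le\alpha\},\qquad \alpha^{(\tau)}=0,
\end{equation}
in which edges leave one at a time, apart from ties. The candidates are then
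all the graphs $\G(a)$ with $0\le a\le\alpha$. A candidate is scored through a
\emph{consistent extension}, that is, a DAG with the same skeleton and
v-structures that keeps its directed edges. PATH returns a candidate of
highest score. Candidates without a consistent extension are ignored unless no
candidate has one \citep[Remark~2]{hz21}.

Now let the $p$-values $q_{n;ij\mid\bk}$ and the score be computed from $n$
independent draws from $P$. The score is \emph{consistent} if, with
probability $1-\varepsilon_n\to1$, every DAG equivalent to $\G^*$ scores
higher than every DAG that is not. The test is \emph{consistent} if, for all
$i,j,\bk$:
\begin{enumerate}[label=(T\arabic*),leftmargin=3.5em,itemsep=0.25em]
\item under dependence, $q_{n;ij\mid\bk}\to0$ in probability;
\item under independence, $\Pr(q_{n;ij\mid\bk}\le b_n)\to0$ for every sequence
$b_n\to0$.
\end{enumerate}
The original proof uses the same property of the score, together with (T1) and
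uniformly distributed null $p$-values. Uniformity implies (T2).

\begin{theorem}\label{thm:path}
Let $P$ be fixed and faithful to $\G^*$, and let the test and the score be
consistent. There is a sequence $a_n\to0$, depending only on $P$ and the test,
with the following property. Run at level $\alpha_n$ any search that satisfies
\textup{(E)}, such as PC, pPC or any exhaustive search, and let $\hat\G_n$ be
the output of PATH under \eqref{eq:tau}. If $\alpha_n\ge a_n$ for all large
$n$, then
\[
\Pr(\hat\G_n=\C^*)\longrightarrow1.
\]
This covers every constant level $\alpha_n=\alpha\in(0,1)$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Fixing the separating set $\Pa_j$ in advance is what shortens the argument.
For pPC, it replaces the invariants for successive stages by the remark that
one star of edges is never disturbed. That remark holds for arbitrary
$p$-values, so it also covers the sample algorithm at a fixed level, where
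type~I errors need not vanish. For PATH, the remaining true null hypotheses
require no attention: a small $p$-value does no harm to a maximum, and a large
one offers another valid separating set. There is no need to establish first
that PC itself is consistent, or to identify the threshold that the score
selects.

The proof also gives a little more than was claimed originally. The sequence
$a_n$ has a formula, and the error probability obeys the bound
\eqref{eq:bound}. The event on which the proof succeeds involves neither the
search nor its level, so the partition, the order of the tests and the level
$\alpha_n\ge a_n$ may all depend on the data. Finally, the $G^2$ test for
discrete data never has exactly uniform $p$-values, but it satisfies (T2) even
when some cells have probability zero. For this test one may take $a_n=1/n$
(Appendix~\ref{app:g2}).

Like the original, Theorem~\ref{thm:path} concerns a fixed distribution. We
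make no claim for growing $p$. The greedy initialization of \citet{hz21}
enters neither theorem and is not treated here.

\appendix

\section{Proofs}\label{app:proofs}

Both theorems follow from one deterministic statement.

\begin{lemma}\label{lem:key}
Consider a search at level $\alpha$ that satisfies \textup{(E)}, and a number
$a\in[0,\alpha]$ such that
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.25em]
\item $q_{ij\mid\bk}\le a$ whenever $\bk$ does not separate $i$ and $j$;
\item $q_{ij\mid\Pa_j}>a$ for every missing edge $i<j$.
\end{enumerate}
Then $\G(a)=\C^*$.
\end{lemma}

\begin{proof}
By (i), if $\Phi_{ij}>a$ then $\bS(i,j)$ separates $i$ and $j$. No set
separates a true edge, so every true edge has $\Phi_{ij}\le a\le\alpha$ and
survives. A missing edge with $\Phi_{ij}\le a$ would survive too, and then (E)
would give $q_{ij\mid\Pa_j}\le\Phi_{ij}\le a$, contrary to (ii). Thresholding
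at $a$ therefore yields the true skeleton, with a separating set for each
missing edge. Lemma~\ref{lem:classical}(b) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ppc}}

\begin{lemma}\label{lem:ppc}
For any partition, level and $p$-values, pPC satisfies \textup{(E)}. So does
PC, which is pPC with one cluster.
\end{lemma}

\begin{proof}
Suppose that all true edges and the missing edge $i<j$ survive. If
$\Pa_j=\emptyset$, Step~1 performs the required test. Otherwise, consider the
star that joins $j$ to the $|\Pa_j|+1$ nodes of $\Pa_j\cup\{i\}$. Its edges
are live throughout, so any pass that starts with this star reaches round
$|\Pa_j|$ and comes to the test of $\{i,j\}$ given $\Pa_j$. If the star lies
in one cluster, Step~2 performs that test. If not, Step~4 performs it unless
Step~3 already has.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppc}]
By faithfulness and Lemma~\ref{lem:classical}(a), the oracle satisfies (i) and
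(ii) with $a=\alpha=0$. Each set stored by pPC has the maximal $p$-value $1$,
so the output is $\G(0)$. This equals $\C^*$ by Lemmas~\ref{lem:key}
and~\ref{lem:ppc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

\begin{proof}
Let $L_n$ be the largest of the finitely many $q_{n;ij\mid\bk}$ for which
$\bk$ does not separate $i$ and $j$, with $L_n=0$ if there are none. By
faithfulness and (T1), $L_n\to0$ in probability. Since $0\le L_n\le1$,
\[
a_n:=\sqrt{\E L_n}\longrightarrow0 .
\]
Markov's inequality gives $\Pr(L_n>a_n)\le a_n$, which is also true when
$a_n=0$. Hence, outside an event of probability at most
\begin{equation}\label{eq:bound}
a_n+\sum_{\text{missing } i<j}\Pr\bigl(q_{n;ij\mid\Pa_j}\le a_n\bigr)
+\varepsilon_n ,
\end{equation}
conditions (i) and (ii) hold with $a=a_n$, and the DAGs equivalent to $\G^*$
outscore all others. Each test in the sum concerns a true independence, by
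Lemma~\ref{lem:classical}(a). So \eqref{eq:bound} tends to zero by (T2).

Suppose that this event does not occur and that $\alpha_n\ge a_n$. By
Lemma~\ref{lem:key}, $\G(a_n)=\C^*$ is a candidate, and it is scored through a
DAG equivalent to $\G^*$. The extension of the winner $\hat\G_n$ scores at
least as high, so it too is equivalent to $\G^*$. Thus $\hat\G_n$ and
$\G(a_n)$ have the same skeleton. They were oriented with the same sets
$\bS(i,j)$, so $\hat\G_n=\C^*$. Lastly, a constant level $\alpha>0$ exceeds
$a_n$ for all large $n$.
\end{proof}

\section{Constraint-based Edge Orientation}\label{app:orient}

For completeness we include the usual arguments \citep[see][]{vp90,sgs00}.

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
(a) An edge is a path that no set blocks. Let $i<j$ be a missing edge, and
take a path from $j$ to $i$. If its first step goes to a parent of $j$, that
parent is an interior non-collider in $\Pa_j$. Otherwise, follow the path for
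as long as its arrows point forward. The labels increase, so we stop before
reaching $i$, at a collider. This collider and its descendants have labels
above $j$, so none lies in $\Pa_j$. In both cases $\Pa_j$ blocks the path.

(b) For an unshielded triple $i,k,j$, the separating set $\bS(i,j)$ blocks the
path $i,k,j$. It therefore contains $k$ if $k$ is a non-collider, and omits
$k$ if $k$ is a collider. So \texttt{skel-to-cpdag} first builds the pattern
of $\G^*$, and Theorem~\ref{thm:meek} shows that it returns $\C^*$.
\end{proof}

\section{Details Regarding the \texorpdfstring{$G^2$}{G2} Test}\label{app:g2}

Let each variable have finitely many states, and at least two. We check by
standard estimates that the $G^2$ test satisfies (T1) and (T2). Fix $i,j,\bk$.
Let $Q$ be the distribution of $(X_i,X_j,\bX_\bk)$, and let $\hat Q$ be its
empirical version. The statistic is $G^2=2n\hat I$, where $\hat I$ is the
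conditional mutual information of $X_i$ and $X_j$ given $\bX_\bk$ under
$\hat Q$. Equivalently, it is twice the log likelihood ratio of the saturated
model to the conditional independence model. Its $p$-value $q_n$ is the upper
tail probability of $\chi^2_f$ at $G^2$, for a fixed $f\ge1$.

Under dependence, $\hat I$ converges almost surely to a positive limit, by the
law of large numbers and continuity. Since $\E e^{\chi^2_f/4}=2^{f/2}$,
Markov's inequality gives $q_n\le2^{f/2}e^{-n\hat I/2}$. Thus $nq_n\to0$
almost surely, which implies (T1).

Under independence, $Q$ belongs to the null model, so the maximized null
likelihood is at least the likelihood of $Q$. Using $\log t\le t-1$, and
summing over the $M$ cells with $Q(x)>0$, we obtain almost surely
\[
0\le G^2\le2n\sum_x\hat Q(x)\log\frac{\hat Q(x)}{Q(x)}
\le2n\sum_x\frac{(\hat Q(x)-Q(x))^2}{Q(x)} .
\]
The right side has expectation $2(M-1)$. For $0<b<1$, let $x_b$ be the upper
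$b$-quantile of $\chi^2_f$. Then
$\Pr(q_n\le b)=\Pr(G^2\ge x_b)\le2(M-1)/x_b$ for every $n$. Since
$x_b\to\infty$ as $b\to0$, this proves (T2).

The proof of Theorem~\ref{thm:path} needs only that $a_n\to0$ and
$\Pr(L_n>a_n)\to0$. Here $nL_n\to0$ almost surely, so $a_n=1/n$ serves for
every fixed faithful $P$.

\end{document}
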